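\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D_\ell}
\newcommand{\VM}{V_{\rm M}}
\newcommand{\mbr}{m_{\rm br}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dx}{\,{\rm d}x}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|_\ell}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Wrinkling of optimal states and mesh resolution for a distributed control problem governed by the von K\'arm\'an equations}
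\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A transverse load acting on the whole of a clamped polygonal von K\'arm\'an plate is chosen to track a deflection and an Airy function, at control cost $\alpha$. The global optimum of this nonconvex problem is determined to leading order as $\alpha\to0$. The target is assumed to be clamped, to have a square integrable bi-Laplacian and to violate the compatibility equation, and any control bounds are large compared with $\alpha^{-3/8}$. The optimal value is asymptotic to $\frac23\cW(3\alpha)^{1/4}$, where $\cW$ is the value of a convex problem, and every optimal deflection wrinkles with wavelength $2\pi(3\alpha)^{1/8}$. On convex polygons, a Morley scheme in cofactor form with piecewise constant controls has the same asymptotics if $h=o(\alpha^{1/8})$. This exponent is sharp on quasi-uniform meshes. The Morley scheme with the piecewise von K\'arm\'an bracket can fail on much finer meshes: in an example on uniform triangulations of the square, the ratio of its optimal value to the exact one tends to zero whenever $\alpha^{1/4}\ll h\ll\alpha^{1/8}$. Neither small data, nor an invertible linearisation, nor a second-order condition is assumed.
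\end{abstract}

\noindent{\bf Keywords:} von K\'arm\'an equations, distributed control, global optimum, wrinkling, Morley FEM, pollution, guaranteed lower bound

\section{Introduction}

\subsection*{Problem formulation}

Let $\Omega\subset\R^2$ be a bounded Lipschitz polygon, $\alpha>0$ and $0<M\le\infty$. The state $\Psi=(w,v)$ consists of the deflection and the Airy function, and $\Psi_d=(w_d,v_d)$ is the target. The problem is to minimise
\begin{subequations}\label{P}
\begin{equation}
\cJ_\alpha(\Psi,u):=\tfrac12\|w-w_d\|^2+\tfrac12\|v-v_d\|^2+\tfrac\alpha2\|u\|^2
\end{equation}
over all $w,v\in H^2_0(\Omega)$ and $u\in L^2(\Omega)$ with $|u|\le M$ and
\begin{equation}\label{state}
\Delta^2w=[w,v]+f+u,\qquad \Delta^2v=-\tfrac12[w,w]\qquad\text{in }\Omega .
\end{equation}
\end{subequations}
Here $\|\cdot\|$ is the norm of $L^2(\Omega)$ and $[w,v]=\cof(D^2w):D^2v$. The optimal value is denoted by $m$. This is the problem of \cite{MNR,CNS,CDNS} with symmetric bounds and with the control acting on all of $\Omega$, as it does in the experiments of \cite{CDNS}.

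The functional tracks two fields with one control, and the control does not enter the second equation. The defect of the target in that equation,
\begin{equation}\label{kappa}
\kappa:=\Delta^2v_d+\det D^2w_d ,
\end{equation}
is nonzero for a generic target.

\subsection*{Motivation}

The {\bf error analysis} of \eqref{P} is local. A priori estimates are proved in \cite{MNR} for conforming elements and in \cite{CNS} for the Morley element. Chowdhury, Dond, Nataraj and Shylaja \cite{CDNS} derive a posteriori estimates for a Morley scheme that evaluates the bracket triangle by triangle, as in \cite{CMN,CN}. These results fix $\alpha$ and a local solution with an invertible linearisation and a second-order condition. They hold once $h$ is small enough. They do not describe the global optimum, and they do not say how small $h$ has to be. Later work treats other trilinear forms for the state equations \cite{DGNS} and adaptivity for linear plate control \cite{DNN}. For second-order equations, singular linearisations are studied in \cite{Vexler}, a test for global optimality is given in \cite{ADH}, and the coupling $\alpha=h^4$ for linear problems is analysed in \cite{LLSY}.

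\medskip\noindent
The mechanism that decides \eqref{P} for small $\alpha$ is {\bf wrinkling}. Small, rapid oscillations of $w$ change $\det D^2w$ by a finite amount in the sense of distributions. This flexibility goes back to Nash \cite{Nash} and is established for the Monge--Amp\`ere equation by Lewicka and Pakzad \cite{LP}. The closest earlier result is due to Tobasco \cite{Tobasco}, who computes the $\Gamma$-limit of the elastic energy of a shallow shell floating on a liquid. The convex problem \eqref{W} below, its duality with defect measures, and the deduction of wrinkle directions from a dual solution come from that work. The setting here is different. Competitors must be equilibria under a load of limited size, the Airy function must be matched to less than a wavelength up to the boundary, and both must be achieved on a mesh with piecewise constant loads.

\subsection*{Contributions}

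Assume $f\in L^2(\Omega)$, $w_d,v_d\in H^2_0(\Omega)$, $\Delta^2w_d,\Delta^2v_d\in L^2(\Omega)$ and $\kappa\ne0$. Define
\begin{equation}\label{W}
\cW:=\sup\Big\{2\int_\Omega\kappa\phi\dx:\ \phi\in C_c^\infty(\Omega),\ D^2\phi\le\Id\Big\},\qquad \eps:=(3\alpha)^{1/8}.
\end{equation}
If $\kappa\ge0$, then $\cW=\int_\Omega\kappa\,\dist(x,\partial\Omega)^2\dx$. The results are the following.
\begin{itemize}
\item If $\alpha\to0$ and $M\eps^3\to\infty$, then $m=(\frac23\cW+o(1))\eps^2$. For every optimal state, $w-w_d$ has $L^2$ norm $(\sqrt{\cW}+o(1))\eps$ and solves the Helmholtz equation with wave number $1/\eps$ to leading order (Theorem \ref{thm.main}).
\item The same holds for the global optimum of a Morley scheme in cofactor form if $h=o(\alpha^{1/8})$, on all shape-regular meshes of a convex polygon. If the meshes are also quasi-uniform, then its optimal value is equivalent to $\alpha^{1/4}+M^{-2/3}+h^2$ whenever this quantity is small. Hence the exponent $1/8$ is sharp (Theorem \ref{thm.scaling}).
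\item An explicit lower bound for $m$ holds for every $\alpha$. It bounds the distance of any exact admissible pair from global optimality, measured in the cost (Theorem \ref{thm.glb}).
\item The scheme of \cite{CDNS} suffers from pollution. It assigns a spurious Gauss curvature to developable wrinkles, and the optimisation exploits this. For a target on the square with constant $\kappa>0$, $M=\infty$ and uniform meshes with $\alpha^{1/4}\ll h\ll\alpha^{1/8}$, its optimal value is $o(m)$. Its optimal control, applied to the exact plate, costs an unbounded multiple of $m$ (Theorem \ref{thm.bracket}). In this range the number of elements per wavelength tends to infinity.
\end{itemize}
The last result is consistent with \cite{CDNS}, where $\alpha$ is fixed. It is not proved here that $h\ll\alpha^{1/4}$ suffices for that scheme. Controls supported in a proper subdomain are not treated.

\subsection*{Organisation}

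Section \ref{sec.form} introduces the two discretisations and the auxiliary results. Section \ref{sec.main} analyses the exact problem and the cofactor scheme together. Section \ref{sec.glb} gives the guaranteed bound and Section \ref{sec.br} the pollution effect. Three auxiliary lemmas are proved in the Appendix.

\subsection*{Notations}

The $L^2(\Omega)$ product is $(\cdot,\cdot)$, $\Sym$ is the space of symmetric $2\times2$ matrices with the Frobenius norm and the usual order, and $\Id$ is the identity matrix. Set $d(x):=\dist(x,\R^2\setminus\Omega)$. Derivatives and brackets of finite element functions are always taken piecewise. The constant in $A\lesssim B$ may depend on $\Omega$, $f$, $\Psi_d$ and the constants of the mesh family. It does not depend on $\alpha$, $M$, $h$ or the length $\ell$ introduced below. The notation $A\approx B$ means $A\lesssim B\lesssim A$, and $A\ll B$ means $A/B\to0$.

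\section{Weak and Finite Element Formulations}\label{sec.form}

\subsection{Weak formulation}

Let $V:=H_0^2(\Omega)$ and $Z:=\{\phi\in V:\Delta^2\phi\in L^2(\Omega)\}$. By \cite{BR,Grisvard} there is $\gamma\in(\frac12,1)$ with
\begin{equation}\label{reg}
\|\phi\|_{H^{2+\gamma}(\Omega)}\lesssim\|\Delta^2\phi\|\qquad\text{for all }\phi\in Z,
\end{equation}
and the estimate holds in $H^3(\Omega)$ if $\Omega$ is convex. In particular $Z\subset C^1(\overline\Omega)\cap W^{2,4}(\Omega)$. It is assumed throughout that
\[
f\in L^2(\Omega),\qquad w_d,v_d\in Z ,
\]
so that $\kappa\in L^2(\Omega)$. Define
\[
a(y,z):=(D^2y,D^2z),\qquad c(\phi;y,z):=\int_\Omega\cof(D^2\phi)\nabla y\cdot\nabla z\dx .
\]
On $V$, the form $c(\phi;y,z)=-([\phi,y],z)$ is symmetric in all three arguments, and $c(\phi;y,y)=-2(\det D^2y,\phi)$. With $X=V$, the state equations read
\begin{equation}\label{weak}
a(w,z)+c(v;w,z)=(f+u,z),\qquad 2a(v,\phi)=c(\phi;w,w)\qquad\text{for all }z,\phi\in X .
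\end{equation}

\subsection{Discrete formulations}

Let $\cT$ belong to a shape-regular family of triangulations of $\Omega$, with diameters $h_T$ and $h:=\max h_T$. Let $\Pi$ be the $L^2$ projection onto piecewise constants. The Morley space $\VM$ consists of the piecewise quadratics whose vertex values and edge means of the normal derivative are single-valued and vanish on $\partial\Omega$. Both schemes minimise $\cJ_\alpha$ over $w,v\in\VM$ and piecewise constant $u$ with $|u|\le M$.

\medskip\noindent
The {\it cofactor scheme} imposes \eqref{weak} with $X=\VM$. It uses the trilinear form of \cite{MN,CNS}. The arguments are ordered so that \eqref{weak} is the Euler--Lagrange system of $\frac12\|D^2w\|^2+\frac12\|D^2v\|^2-(f+u,w)$, where $v$ is determined from $w$ by the second equation.

\medskip\noindent
The {\it bracket scheme} of \cite{CDNS} imposes instead
\begin{equation}\label{bracket}
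a(w,z)=([w,v]+f+u,z),\qquad a(v,\phi)=-(\det D^2w,\phi)\qquad\text{for all }z,\phi\in\VM .
\end{equation}
Its optimal value is denoted by $\mbr$.

\medskip\noindent
The exact problem and the cofactor scheme are treated together. For $X\in\{V,\VM\}$, a pair $(\Psi,u)\in X^2\times L^2(\Omega)$ is {\it admissible} if it satisfies \eqref{weak}, $u=\Pi u$ and $|u|\le M$. The infimum of $\cJ_\alpha$ over these pairs is $m_X$. {\it For $X=V$ the convention is that $h=0$ and that $\Pi$ and the operators $I,J$ below are the identity.} Thus $m_V=m$.

The discrete upper bounds use the mesh condition
\begin{equation}\label{H}
\|(1-\Pi)D^2\phi\|\lesssim h\|\Delta^2\phi\|\qquad\text{for all }\phi\in Z. \tag{H}
\end{equation}
It holds on every shape-regular mesh of a convex polygon. On other polygons it is a condition on the grading at the re-entrant corners. For $X=V$ it is void.

\subsection{Auxiliary results}

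Let $\Omega(T)$ be the union of the triangles that touch $T$.

\begin{lem}[\it Interpolation and companion operators]\label{lem.IJ}
{\rm\cite{Gallistl}, \cite[Lemmas 2.2 and 2.3]{CN}}
The Morley interpolation $I:V\to\VM$ acts triangle by triangle. There is a linear map $J:\VM\to V$ such that, for $\phi\in V$, $z\in\VM$ and $T\in\cT$,
\begin{itemize}
\item[(a)] $D^2I\phi=\Pi D^2\phi$, $IJz=z$ and $\Pi(z-Jz)=0$; in particular $\Pi D^2Jz=D^2z$;
\item[(b)] $\|D^k(\chi-I\chi)\|_{L^q(T)}\lesssim h_T^{1-k+2/q}\|D^2\chi\|_{L^2(T)}$ for $\chi\in H^2(T)$, if $k=0$ and $2\le q\le\infty$, or $k=1$ and $2\le q\le6$;
\item[(c)] $\|D^2(z-Jz)\|_{L^2(T)}\lesssim\|D^2(z-\phi)\|_{L^2(\Omega(T))}$.
\end{itemize}
\end{lem}

\noindent
The cases $q>2$ of (b) follow from $q=2$ by the scaled Sobolev inequality on $T$. Since $z-Jz=(I-1)Jz$, (b) and (c) also bound the lower derivatives of $z-Jz$. The gradients of $w_d$ and $Iw_d$ have the same edge means, so
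\begin{equation}\label{Iwd}
\|w_d-Iw_d\|\lesssim h^2,\qquad\|D^2Iw_d\|\lesssim1,\qquad\|\nabla(w_d-Iw_d)\|_{L^\infty}\to0\quad\text{as }h\to0 .
\end{equation}
Part (a) gives, for $\phi\in Z$ and $z\in X$,
\begin{equation}\label{cons}
a(I\phi,z)=a(\phi,z)=(\Delta^2\phi,Jz)-((1-\Pi)D^2\phi,D^2Jz).
\end{equation}
Let $\phi_X\in X$ solve $a(\phi_X,z)=(\Delta^2\phi,z)$ for all $z\in X$. Under \eqref{H}, the choice $z=\phi_X-I\phi$ in \eqref{cons} and Lemma \ref{lem.IJ} yield
\begin{equation}\label{linear}
\|\phi-\phi_X\|+\|D^2(\phi-\phi_X)\|+\|D^2(\phi-J\phi_X)\|\lesssim h\|\Delta^2\phi\| .
\end{equation}

\noindent
Oscillations of length $\ell$ are measured by
\[
\cD z:=(\ell^{-1}z,\nabla z,\ell D^2z),\qquad\tn z:=\|\cD z\|,\qquad a_\ell(y,z):=\ell^2a(y,z)+\ell^{-2}(\Pi y,z).
\]
For $h\le\ell$, Lemma \ref{lem.IJ} shows
\begin{equation}\label{locstab}
\|\cD I\chi\|_{L^2(T)}\lesssim\|\cD\chi\|_{L^2(T)},\qquad\|\cD Jz\|_{L^2(T)}\lesssim\|\cD z\|_{L^2(\Omega(T))}.
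\end{equation}

\begin{lem}[\it Scaled estimates]\label{lem.scaled}
Let $h\le\ell\le1$ and $z\in X$.
\begin{itemize}
\item[(a)] $\tn z\lesssim\ell^{-1}\|z\|+\ell\|D^2z\|$, $\ \|z\|_{L^\infty}\lesssim\tn z$, and $\|\nabla z\|_{L^q}\lesssim\ell^{2/q-1}\tn z$ for $2\le q\le6$.
\item[(b)] There is $c_0\in(0,1]$ such that $\tn z^2\lesssim a_\ell(z,z)$ if $h\le c_0\ell$.
\item[(c)] If $p\in C_c^\infty(\Omega)$ and $|D^kp|\le K\ell^{1-k}$ for $k\le4$, then
$\ell^2|(\Pi\Delta^2p,z)-a(p,z)|\lesssim K(h/\ell)\|\cD z\|_{L^1}$.
\end{itemize}
\end{lem}

\begin{proof}
For $z\in V$, extended by zero, (a) consists of rescaled interpolation and Sobolev inequalities on $\R^2$. For $z\in\VM$, apply these to $Jz$ and Lemma \ref{lem.IJ} to $z-Jz$. Part (b) follows from (a) and $\|z-\Pi z\|\le h\|\nabla z\|$. By \eqref{cons},
\[
(\Pi\Delta^2p,z)-a(p,z)=(\Delta^2p,\Pi z-Jz)+((1-\Pi)D^2p,D^2Jz).
\]
This vanishes for $X=V$. For $X=\VM$ the Hessian of $z$ is piecewise constant, so Lemma \ref{lem.IJ} gives $\|D^2Jz\|_{L^1}\lesssim\|D^2z\|_{L^1}$ and $\|\Pi z-Jz\|_{L^1}\lesssim h\|\nabla z\|_{L^1}+h^2\|D^2z\|_{L^1}$. This proves (c).
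\end{proof}

\noindent
The next three lemmas are proved in the Appendix.

\begin{lem}[\it Localisation]\label{lem.loc}
Let $h\le c_0\ell$, $\ell\le1$, and let $S\subset\Omega$ be measurable. Suppose that $y\in\VM$ satisfies $|a_\ell(y,z)|\le\lambda\|\cD z\|_{L^1(S)}$ for all $z\in\VM$. Then, for $x_0\in\Omega$ and $B:=B(x_0,\ell)\cap\Omega$,
\[
\|\cD y\|_{L^2(B)}+\|y\|_{L^\infty(B)}+\ell^{2/3}\|\nabla y\|_{L^6(B)}\lesssim\lambda\ell\,\exp\big(-c_1\dist(x_0,S)/\ell\big),
\]
where $c_1>0$ depends only on the shape regularity.
\end{lem}

\begin{lem}[\it Compactness]\label{lem.compact}
The set $\{D^2\phi:\phi\in Z,\ \|\Delta^2\phi\|\le1\}$ is relatively compact in $W^{1,1}(\Omega;\Sym)$.
\end{lem}

\begin{lem}[\it Duality; compare \cite{Tobasco}]\label{lem.dual}
The number $\cW$ is finite, and it is positive if $\kappa\ne0$. It is the infimum of $\int_\Omega\tr\mu\dx$ over all pointwise positive definite $\mu\in C(\overline\Omega;\Sym)$ with
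\begin{equation}\label{mu}
(\mu,\cof D^2\phi)=2(\kappa,\phi)\qquad\text{for all }\phi\in V .
\end{equation}
If $\kappa\ge0$, then $\cW=(\kappa,d^2)$, and \eqref{W} has a maximising sequence that converges to $d^2/2$ in $C^2_{\rm loc}(O)$ for every open set $O\subset\Omega$ in which $d$ is affine.
\end{lem}

\section{Asymptotic Analysis of the Global Optimum}\label{sec.main}

The two main theorems are stated first. Their proofs close the section.

\begin{thm}[\bf Optimal value and optimal states]\label{thm.main}
Let $\kappa\ne0$ and $\eps=(3\alpha)^{1/8}$. Let $\alpha\to0$ with $M\eps^3\to\infty$, where $M=\infty$ is allowed. Let either $X=V$, or $X=\VM$ on meshes with \eqref{H} and $h/\eps\to0$.
\begin{itemize}
\item[(a)] The optimal value satisfies $m_X/\eps^2\to\frac23\cW$.
\item[(b)] Any admissible pairs with $\cJ_\alpha(\Psi,u)=(1+o(1))m_X$ satisfy
\begin{gather*}
\eps^{-2}\|w-w_d\|^2\to\cW,\qquad\|\nabla(w-w_d)\|^2\to\cW,\qquad\eps^6\|u\|^2\to\cW,\\
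\|(\eps^2\Delta+1)(w-w_d)\|+\|\eps^4u-(w-w_d)\|+\|v-v_d\|=o(\eps).
\end{gather*}
\item[(c)] If moreover $\kappa\ge0$ and $d$ is affine in the open set $O\subset\Omega$, then these pairs satisfy $\nabla d\cdot\nabla(w-w_d)\to0$ in $L^2_{\rm loc}(O)$.
\end{itemize}
\end{thm}

\noindent
Part (c) says that the crests of the wrinkles run perpendicular to the nearest side of $\Omega$.

\begin{thm}[\bf Scaling law]\label{thm.scaling}
Let $\kappa\ne0$. If $\alpha$, $1/M$ and $h$ are sufficiently small, with no relation between them, then
\[
m_X\approx\alpha^{1/4}+M^{-2/3}+h^2 .
\]
For $X=\VM$, the upper bound assumes \eqref{H} and the lower bound assumes quasi-uniform meshes.
\end{thm}

\begin{rem}
On quasi-uniform meshes with $M=\infty$ and $\alpha^{1/8}\ll h\to0$, it follows that $m_{\VM}/m\to\infty$. The hypothesis $\kappa\ne0$ is necessary: if $\kappa=0$, then the load $\Delta^2w_d-[w_d,v_d]-f$ attains the target, and $m\lesssim\alpha$ for $M=\infty$. Dilating the plate and the target by a factor $L$, and rescaling the loads accordingly, amounts to replacing $\alpha$ by $\alpha L^{-8}$. The limit therefore also describes large plates at a fixed control cost.
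\end{rem}

\subsection{Lower bounds}

This subsection concerns sequences of admissible pairs. Write $e:=w-Iw_d\in X$.

\begin{lem}[\it Energy inequality]\label{lem.energy}
If $h\le\ell\to0$, $\|e\|\lesssim\ell$ and $\|u\|\lesssim\ell^{-3}$, then
\[
\ell^2\|D^2e\|^2+\ell^2\|D^2v\|^2\le\ell^2(u,e)+O(\ell).
\]
\end{lem}

\begin{proof}
The choices $z=e$ and $\phi=v$ in \eqref{weak} give
\begin{equation}\label{energy}
(f+u,e)=\|D^2e\|^2+a(Iw_d,e)+2\|D^2v\|^2-c(v;w,Iw_d).
\end{equation}
By \eqref{Iwd}, $|c(v;w,Iw_d)|\le\|D^2v\|^2+C(1+\|\nabla e\|^2)$. Lemma \ref{lem.scaled}(a) shows $\|\nabla e\|\lesssim1+\ell\|D^2e\|$. Therefore
\[
\ell^2\|D^2e\|^2+\ell^2\|D^2v\|^2\le\ell^2(u,e)+C\ell\,(1+\ell^2\|D^2e\|^2).
\]
Since $\ell^2(u,e)$ is bounded, so is $\ell\|D^2e\|$, and the assertion follows.
\end{proof}

\begin{lem}[\it The defect forces oscillations]\label{lem.defect}
Suppose that $h\to0$, $\Psi\to\Psi_d$ in $L^2$, $\|\nabla e\|\lesssim1$ and $h(\|D^2e\|+\|D^2v\|)\to0$. Then $c(\phi;e,e)\to2(\kappa,\phi)$ for all $\phi\in C_c^\infty(\Omega)$. In particular $\liminf\|\nabla e\|^2\ge\cW$.
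\end{lem}

\begin{proof}
Test the second equation of \eqref{weak} with $I\phi$. By \eqref{cons}, its left-hand side is $2(\Delta^2\phi,Jv)+O(h\|D^2v\|)$, which tends to $2(\Delta^2v_d,\phi)$. The functions $Je$ are bounded in $H^1_0(\Omega)$ and tend to zero in $L^2$, and $\|\nabla(e-Je)\|\to0$. Hence $\nabla e\rightharpoonup0$ in $L^2$. Since $D^2I\phi\to D^2\phi$ and $\nabla Iw_d\to\nabla w_d$ uniformly, the right-hand side is
\[
c(\phi;e,e)+c(\phi;w_d,w_d)+o(1)=c(\phi;e,e)-2(\det D^2w_d,\phi)+o(1).
\]
This proves the first claim. If $D^2\phi\le\Id$, then $\cof D^2\phi\le\Id$ and $c(\phi;e,e)\le\|\nabla e\|^2$. This proves the second.
\end{proof}

\begin{lem}[\it Completion of squares]\label{lem.squares}
Suppose that $\eps\to0$, $h/\eps\to0$ and $\cJ_\alpha(\Psi,u)\lesssim\eps^2$. Extend $Je$ and $D^2e$ by zero. Define $H:\R^2\to\Sym$ by $\widehat H(\xi)=|\xi|^{-2}(\xi\otimes\xi)\,\widehat{Je}(\xi)$, and set $R:=\eps D^2e+\eps^{-1}H$. Then the hypotheses of Lemma \ref{lem.defect} hold, and
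\begin{align}
\|R\|_{L^2(\R^2)}^2&=\eps^2\|D^2e\|^2+\eps^{-2}\|e\|^2-2\|\nabla e\|^2+o(1),\label{R}\\
\frac{3\cJ_\alpha(\Psi,u)}{2\eps^2}&\ge\|\nabla e\|^2+\frac12\|R\|_{L^2(\R^2)}^2+\frac14\|\eps^3u-\eps^{-1}e\|^2+\frac{3\|v-v_d\|^2}{4\eps^2}-o(1).\label{sos}
\end{align}
\end{lem}

\begin{proof}
The bound on the cost gives $\|e\|\lesssim\eps$ and $\|u\|\lesssim\eps^{-3}$. Lemmas \ref{lem.energy} and \ref{lem.scaled}(a) with $\ell=\eps$ show $\|D^2e\|+\|D^2v\|\lesssim\eps^{-1}$ and $\|\nabla e\|\lesssim1$. Thus Lemma \ref{lem.defect} applies.

By Plancherel's theorem, $H$ and $Je$ have the same $L^2$ norm and the same $H^1$ seminorm on $\R^2$, and $(D^2Je,H)=-\|\nabla Je\|^2$. Since $D^2e=\Pi D^2Je$,
\[
(D^2e,H)=-\|\nabla Je\|^2-(D^2Je,(1-\Pi)H)=-\|\nabla e\|^2+O(h/\eps).
\]
This and $\|e-Je\|\lesssim h^2/\eps$ prove \eqref{R}. Because $\alpha=\eps^8/3$,
\[
\frac{3\cJ_\alpha(\Psi,u)}{2\eps^2}=\frac{3\|v-v_d\|^2}{4\eps^2}+\frac14\|\eps^3u-\eps^{-1}e\|^2+\frac{\|e\|^2}{2\eps^2}+\frac{\eps^2}2(u,e)+o(1).
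\]
Lemma \ref{lem.energy} and \eqref{R} now give \eqref{sos}.
\end{proof}

\subsection{Construction of wrinkled equilibria}

\begin{prop}\label{prop.upper}
Assume \eqref{H}. For every $\eta>0$ there are $\delta,C_\eta>0$ with the following property. If $0<\ell\le\delta$ and $h\le\delta\ell$, then \eqref{weak} has a solution $(w,v)\in X^2$ with a load $u=\Pi u$ such that
\[
\|w-w_d\|^2\le(\cW+\eta)\ell^2,\qquad\|v-v_d\|\le\eta\ell,\qquad\|u\|^2\le(\cW+\eta)\ell^{-6},\qquad\|u\|_{L^\infty}\le C_\eta\ell^{-3}.
\]
\end{prop}

\noindent
The proof places a wave packet in each cell of a grid of width comparable to $\ell$. The discretisation perturbs the strain of a packet by a relative amount up to $h/\ell$. This can be far larger than the accuracy $\eta\ell$ required of $v$, so the amplitudes are tuned after the discretisation.

\begin{proof}
By Lemma \ref{lem.dual}, fix a positive definite $\mu\in C(\overline\Omega;\Sym)$ with \eqref{mu} and a number $\eta'>0$ such that $(1+\eta')\int_\Omega\tr\mu\dx<\cW+\eta$. In this proof, constants may depend on these choices, and $o(\cdot)$ refers to $\ell+h/\ell\to0$. Choose $r_0>0$ so that the closed $r_0$-neighbourhood $\mathcal A$ of $\mu(\overline\Omega)$ in $\Sym$ consists of positive definite matrices.

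\medskip\noindent
{\bf Step 1 (profiles).}
For a unit vector $\xi$ and an even function $0\ne\chi\in C_c^\infty(\R^2)$, let $P$ be the multiple of $\Delta(\chi(x/s)\cos(\xi\cdot x))$ with $\int_{\R^2}|\nabla P|^2=1$. It is even and has integral zero. As $s\to\infty$,
\[
\int_{\R^2}P^2\to1,\qquad\int_{\R^2}(\Delta^2P)^2\to1,\qquad\int_{\R^2}\nabla P\otimes\nabla P\to\xi\otimes\xi .
\]
Each positive definite matrix is a positive combination of three linearly independent matrices $\xi\otimes\xi$, and this property is stable under perturbation. As in \cite{Nash}, compactness of $\mathcal A$ and a partition of unity give finitely many profiles $P_i$ and continuous functions $\lambda_i\ge0$ on $\mathcal A$ with
\[
\int_{\R^2}P_i^2\le1+\eta',\qquad\int_{\R^2}(\Delta^2P_i)^2\le1+\eta',\qquad A=\sum_i\lambda_i(A)\int_{\R^2}\nabla P_i\otimes\nabla P_i\quad(A\in\mathcal A).
\]
In particular $\sum_i\lambda_i(A)=\tr A$. Replace $P_i$ by $(P_i(\cdot-s_i)+P_i(\cdot+s_i))/\sqrt2$, with vectors $s_i$ for which all these translates have disjoint supports. The stated properties persist. Choose $L$ so that all supports lie in $(-L/2,L/2)^2$.

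\medskip\noindent
{\bf Step 2 (packets).}
Let $Q_j$, with centres $x_j$, be the squares of a grid of width $L\ell$ that lie in $\Omega$. Partition $\Omega$ into sets $\Omega_j$ by assigning each point to a nearest centre. Since $\Omega$ is Lipschitz, $Q_j\subset\Omega_j\subset B_j:=B(x_j,C\ell)$. The balls $B_j$ have bounded overlap, and $\Omega_j=Q_j$ up to a null set for all but $O(1/\ell)$ indices. For matrices $A_j\in\Sym$ with $|A_j-\mu(x_j)|\le r_0$ put
\[
p(x):=\sum_j\sum_i\big(|\Omega_j|\lambda_i(A_j)\big)^{1/2}P_i\big((x-x_j)/\ell\big).
\]
Then $p\in C_c^\infty(\Omega)$, $|D^kp|\lesssim\ell^{1-k}$ for $k\le4$, and
\begin{equation}\label{p}
\int_{\Omega_j}\nabla p\otimes\nabla p\dx=|\Omega_j|A_j,\qquad\max\{\ell^{-2}\|p\|^2,\ell^6\|\Delta^2p\|^2\}\le(1+\eta')\sum_j|\Omega_j|\tr A_j .
\end{equation}
Define $p_h\in X$ by
\begin{equation}\label{ph}
a_\ell(p_h,z)=(\Pi(\ell^2\Delta^2p+\ell^{-2}p),z)\qquad\text{for all }z\in X .
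\end{equation}
If $X=V$, then $p_h=p$. Otherwise $|\cD(p-Ip)|\lesssim h/\ell$ pointwise, and Lemma \ref{lem.scaled}(c) shows $|a_\ell(p_h-Ip,z)|\lesssim(h/\ell)\|\cD z\|_{L^1}$. Lemma \ref{lem.loc} with $S=\Omega$ gives
\begin{equation}\label{pherr}
\|p_h-p\|_{L^\infty}\lesssim h,\qquad|\Omega_j|^{-1/6}\|\nabla(p_h-p)\|_{L^6(\Omega_j)}\lesssim h/\ell\quad\text{for all }j.
\end{equation}

\noindent
{\bf Step 3 (tuning).}
Set $w_0:=Iw_d+p_h$, so that $\|\nabla w_0\|_{L^6}\lesssim1$. With $b_j:=\nabla w_d(x_j)$ define
\begin{align*}
E&:=\nabla w_0\otimes\nabla w_0-\nabla w_d\otimes\nabla w_d-\mu,\\
E_j&:=\nabla p\otimes\nabla p+b_j\otimes\nabla p+\nabla p\otimes b_j-\mu(x_j).
\end{align*}
By \eqref{Iwd}, \eqref{pherr} and the uniform continuity of $\nabla w_d$ and $\mu$,
\begin{equation}\label{EEj}
\|E\|_{L^2(\Omega_j)}\lesssim\ell,\qquad\|E-E_j\|_{L^2(\Omega_j)}=o(\ell),
\end{equation}
uniformly in $j$ and in the choice of the matrices. The mean of $E_j$ over $\Omega_j$ is $A_j-\mu(x_j)$. Hence the continuous map
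\[
(A_j)_j\mapsto\Big(A_j-|\Omega_j|^{-1}\int_{\Omega_j}E\dx\Big)_j
\]
has components $\mu(x_j)+o(1)$. It maps the product of the balls $|A_j-\mu(x_j)|\le r_0$ into itself, and Brouwer's theorem provides a fixed point. This point is used from now on. It satisfies
\begin{equation}\label{tuned}
\int_{\Omega_j}E\dx=0\quad\text{for all }j,\qquad\sum_j|\Omega_j|\tr A_j=\int_\Omega\tr\mu\dx+o(1).
\end{equation}

\noindent
{\bf Step 4 (the strain error is weakly small).}
The claim is that
\begin{equation}\label{Eweak}
\sup\{|(E,\cof D^2\phi)|:\phi\in Z,\ \|\Delta^2\phi\|\le1\}=o(\ell).
\end{equation}
Extend $G\in W^{1,1}(\Omega;\Sym)$ boundedly to $\R^2$, and let $G_j$ be its mean over $B_j$. The Sobolev--Poincar\'e inequality, \eqref{EEj} and \eqref{tuned} show
\[
|(E,G)|\le\sum_j\|E\|_{L^2(\Omega_j)}\|G-G_j\|_{L^2(B_j)}\lesssim\ell\sum_j\|\nabla G\|_{L^1(B_j)}\lesssim\ell\|G\|_{W^{1,1}(\Omega)} .
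\]
Thus the functionals $\ell^{-1}(E,\cdot)$ are uniformly bounded on $W^{1,1}$.

If $\Omega_j=Q_j$, then the first moments of $E_j$ about $x_j$ vanish, because $\nabla p\otimes\nabla p$ is even about $x_j$ and $\int_{Q_j}p\dx=0$. For smooth $G$, a Taylor expansion at $x_j$, \eqref{tuned} and \eqref{EEj} therefore give $\int_{\Omega_j}E:G\dx=o(\ell^3)$. Each of the remaining $O(1/\ell)$ cells contributes $O(\ell^3)$. Hence $\ell^{-1}(E,G)\to0$ for smooth $G$. By density and uniform boundedness, the convergence is uniform on compact subsets of $W^{1,1}$. Lemma \ref{lem.compact} proves \eqref{Eweak}.

\medskip\noindent
{\bf Step 5 (correction to an equilibrium).}
The linearised state equations need not be invertible. To avoid them, the load is given a feedback term built from element averages, in the spirit of \cite{AT}. For $y\in X$ with $\tn y\le\ell$, put $w:=w_0+y$ and let $v\in X$ solve the second equation of \eqref{weak}. Lemma \ref{lem.scaled}(a) gives $\|\nabla w\|_{L^6}\lesssim1$, and so $\|D^2v\|\lesssim\|\nabla w\|_{L^4}^2\lesssim1$. Define $\Gamma y\in X$ by
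\[
a_\ell(\Gamma y,z)=\ell^2\big\{(f,z)-a(Iw_d,z)-c(v;w,z)\big\}\qquad\text{for all }z\in X.
\]
By \eqref{cons} and \eqref{H}, $|a(Iw_d,z)|\lesssim\|Jz\|+h\|D^2z\|\lesssim\tn z$. Also $|c(v;w,z)|\lesssim\|\nabla z\|_{L^3}\lesssim\ell^{-1/3}\tn z$. Hence $\tn{\Gamma y}\lesssim\ell^{5/3}$. For two arguments $y,y'$, the terms in braces differ by at most
\[
C\|\nabla(y-y')\|_{L^4}\|\nabla z\|_{L^4}\lesssim\ell^{-1}\tn{y-y'}\tn z .
\]
For small $\ell$, the map $\Gamma$ is therefore a contraction of the ball into itself. Its fixed point satisfies $\tn y\lesssim\ell^{5/3}$. By \eqref{ph}, the pair $(w,v)$ solves \eqref{weak} with
\[
u:=\Pi\big(\Delta^2p+\ell^{-4}(p-p_h-y)\big).
\]
Lemma \ref{lem.scaled}(a) and \eqref{pherr} give $\|p-p_h-y\|_{L^\infty}\lesssim h+\ell^{5/3}=o(\ell)$. Consequently
\[
\|w-w_d\|\le\|p\|+o(\ell),\qquad\|u\|\le\|\Delta^2p\|+o(\ell^{-3}),\qquad\|u\|_{L^\infty}\lesssim\ell^{-3}.
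\]
With \eqref{p} and \eqref{tuned}, these are the asserted bounds for $w$ and $u$.

\medskip\noindent
{\bf Step 6 (the Airy function).}
Let $\phi\in Z$ with $\|\Delta^2\phi\|\le1$. By \eqref{linear} and $\|\nabla y\|_{L^3}\lesssim\ell^{4/3}$,
\[
2(v,\Delta^2\phi)=2a(v,\phi_X)=c(\phi_X;w,w)=c(\phi;w_0,w_0)+O(h+\ell^{4/3}).
\]
By \eqref{kappa} and \eqref{mu}, $2(v_d,\Delta^2\phi)=(\mu,\cof D^2\phi)+c(\phi;w_d,w_d)$. The difference is $(E,\cof D^2\phi)+o(\ell)$. Since $\Delta^2\phi$ runs through the unit ball of $L^2(\Omega)$, \eqref{Eweak} proves $\|v-v_d\|=o(\ell)$.
\end{proof}

\begin{rem}
Since $Z$ is dense in $L^2(\Omega)$, the equilibria $(w,v)$ under bounded loads are dense in $L^2(\Omega)\times L^2(\Omega)$. This qualitative consequence is in line with the flexibility theorem of \cite{LP}.
\end{rem}

\begin{proof}[\bf Proof of Theorem \ref{thm.main}]
Apply Proposition \ref{prop.upper} with $\ell=\eps$. The resulting pair is eventually admissible because $M\eps^3\to\infty$. Its cost is at most $(\frac23(\cW+\eta)+\frac12\eta^2)\eps^2$. Thus $\limsup m_X/\eps^2\le\frac23\cW$.

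Pairs with $\cJ_\alpha\le m_X+o(\eps^2)$ therefore satisfy the hypotheses of Lemma \ref{lem.squares}. Inequality \eqref{sos} and Lemma \ref{lem.defect} prove (a). They also show that $\|\nabla e\|^2\to\cW$ and that the other three squares in \eqref{sos} tend to zero. From $R\to0$ it follows that $\eps\|D^2e\|-\eps^{-1}\|e\|\to0$, and then \eqref{R} gives $\eps^{-2}\|e\|^2\to\cW$. Moreover $\tr R=\eps\Delta e+\eps^{-1}Je\to0$. By \eqref{Iwd}, $e$ may be replaced by $w-w_d$ in all these relations. This proves (b).

For (c), let $(\phi_n)$ be the sequence from Lemma \ref{lem.dual}, and let $O'\subset O$ be compact. Since $\Id-\cof D^2\phi_n\ge0$, Lemma \ref{lem.defect} gives
\[
\limsup\int_{O'}(\Id-\cof D^2\phi_n)\nabla e\cdot\nabla e\dx\le\lim\big(\|\nabla e\|^2-c(\phi_n;e,e)\big)=\cW-2(\kappa,\phi_n).
\]
As $n\to\infty$, the right-hand side tends to zero, and $\Id-\cof D^2\phi_n\to\nabla d\otimes\nabla d$ uniformly on $O'$.
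\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm.scaling}]
Let $\ell:=\max\{\alpha^{1/8},M^{-1/3},h\}$. Proposition \ref{prop.upper}, with $\eta=1$ and a sufficiently large fixed multiple of $\ell$, gives an admissible pair of cost $\lesssim\ell^2+\alpha\ell^{-6}\lesssim\ell^2$.

If the lower bound fails, then there is a sequence of admissible pairs with $\ell\to0$ and $\cJ_\alpha=o(\ell^2)$. It satisfies $\|e\|+\|v-Iv_d\|=o(\ell)$. The claim is that $\ell\|D^2e\|+\ell\|D^2v\|\to0$. Along a subsequence with $\ell=\alpha^{1/8}$ or $\ell=M^{-1/3}$, one has $\|u\|\lesssim\ell^{-3}$, and Lemma \ref{lem.energy} proves the claim. Along a subsequence with $\ell=h$, the inverse inequality on quasi-uniform meshes proves it. Lemma \ref{lem.scaled}(a) now gives $\|\nabla e\|\to0$. Lemma \ref{lem.defect} implies $\cW=0$, which contradicts $\kappa\ne0$.
\end{proof}

\section{A Guaranteed A Posteriori Bound}\label{sec.glb}

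For the exact problem, the argument for the lower bound can be carried out with explicit constants.

\begin{thm}[\bf Guaranteed lower bound]\label{thm.glb}
Let $\phi\in Z$ satisfy $D^2\phi\le\Id$ and $t:=2(\kappa,\phi)>0$. Set $\rho_\phi^2:=\|\Delta^2\phi\|^2+\|[w_d,\phi]\|^2$ and $L_d:=\|\nabla w_d\|_{L^\infty}$. For all $\alpha>0$ and all $M$,
\[
m\ge\underline m(\phi):=\frac{2\eps^2}3\Big\{t-\eps\sqrt{t/3}\,\big(4\rho_\phi+\eps^2\|f-\Delta^2w_d\|\big)-\frac{\eps^2L_d^2}8\big(t+\|\nabla w_d\|^2\big)\Big\}.
\]
\end{thm}

\begin{proof}
It suffices to consider $\eps^2L_d^2\le8$ and an admissible pair with $\cJ_\alpha\le\frac23\eps^2t$. Let $e=w-w_d$ and $N:=\|\nabla e\|^2$. The second state equation gives
\[
N\ge c(\phi;e,e)=t+2(v-v_d,\Delta^2\phi)+2(e,[w_d,\phi])\ge t-2\rho_\phi\sqrt{2\cJ_\alpha}.
\]
In \eqref{energy}, $|c(v;w,w_d)|\le2\|D^2v\|^2+\frac14L_d^2(N+\|\nabla w_d\|^2)$. Together with $2N\le\eps^{-2}\|e\|^2+\eps^2\|D^2e\|^2$, this shows
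\[
\frac{3\cJ_\alpha}{2\eps^2}\ge\frac{\|e\|^2}{2\eps^2}+\frac{\eps^2}2(u,e)\ge\Big(1-\frac{\eps^2L_d^2}8\Big)N-\frac{\eps^2}2\|f-\Delta^2w_d\|\,\|e\|-\frac{\eps^2L_d^2}8\|\nabla w_d\|^2 .
\]
Insert the bound for $N$ and $\|e\|\le\sqrt{2\cJ_\alpha}\le2\eps\sqrt{t/3}$.
\end{proof}

\noindent
Thus $\cJ_\alpha(\Psi,u)-\underline m(\phi)$ bounds the global optimality gap of every exact admissible pair. In the regime of Theorem \ref{thm.main} the bound is asymptotically exact, in the sense that $\sup_\phi\underline m(\phi)/m\to1$.

\section{Pollution in the Bracket Scheme}\label{sec.br}

In this section $\Omega=(0,1)^2$ is divided into squares of side $h$, each cut along the diagonal of direction $(1,1)$. Using $h$ for the side instead of the diameter changes only constants. The data are $f\in L^2(\Omega)$ and
\begin{equation}\label{example}
M=\infty,\qquad w_d=0,\qquad\Delta^2v_d=\kappa\quad\text{with a constant }\kappa>0 .
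\end{equation}
The constant may be arbitrarily small. Since $\int_\Omega d^2\dx=1/24$, Theorem \ref{thm.main} gives $m=(\kappa/36+o(1))(3\alpha)^{1/4}$.

\begin{thm}[\bf Pollution]\label{thm.bracket}
For these meshes and the data \eqref{example}, there is $h_0>0$ such that
\begin{equation}\label{brbound}
\mbr\lesssim\alpha^{1/2}h^{-1}+h^2\qquad\text{whenever }\alpha^{1/4}\le h\le h_0 .
\end{equation}
Let $\alpha\to0$ with $\alpha^{1/4}\ll h\ll\alpha^{1/8}$. Let $\bar u_h$ be any globally optimal control of the bracket scheme, $\bar u$ any globally optimal control of \eqref{P}, and $\Psi(\bar u_h)$ any solution of \eqref{state} with $u=\bar u_h$. Then
\[
\frac{\mbr}m\to0,\qquad\frac{\|\bar u-\bar u_h\|}{\|\bar u\|}\to1,\qquad\frac{\cJ_\alpha(\Psi(\bar u_h),\bar u_h)}m\to\infty .
\]
On the same meshes, the cofactor scheme satisfies $m_{\VM}/m\to1$.
\end{thm}

\subsection{Spurious curvature of a discrete wave}

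The wave $\cos(x_1/\ell)$ has zero Hessian determinant. Its Morley approximation does not. Extend the mesh to $\R^2$, and call $\{ih<x_1<(i+1)h\}$ the $i$th strip.

\begin{lem}\label{lem.wave}
Let $\vartheta:=h/(2\ell)\le1/4$. There are a Morley function $b$ on $\R^2$, a piecewise constant function $g$ and a number $K\approx\ell^2/h$ such that, with $p_0:=K\ell\cos(x_1/\ell)$,
\begin{itemize}
\item[(a)] $a(b,z)=(g,z)$ for all compactly supported Morley functions $z$, with integrals over $\R^2$;
\item[(b)] $\det D^2b=-\kappa+\kappa\cos((4i+2)\vartheta)$ in the $i$th strip;
\item[(c)] $b=p_0$ at the vertices, $|D^2(b-p_0)|\lesssim1$ and $|g-\Delta^2p_0|\lesssim\ell^{-2}$.
\end{itemize}
\end{lem}

\begin{proof}
A Morley function that is $h$-periodic in $x_2$ is described by four free sequences $z_i,n_i,r_i,t_i$. Its vertex values on $x_1=ih$ are $z_i$. With $s_i:=(z_{i+1}-z_i)/h$, its gradients at the edge midpoints are $(n_i,0)$ on $x_1=ih$, $(s_i,t_i-r_i)$ on the horizontal edges of the $i$th strip, and $(s_i+r_i,-r_i)$ on its diagonals. Put $k_i^+:=n_{i+1}-s_i-r_i$ and $k_i^-:=s_i+r_i-n_i$. The Hessians below and above the diagonal are
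\[
\frac2h\begin{pmatrix}k_i^+&r_i\\r_i&-t_i\end{pmatrix}\qquad\text{and}\qquad\frac2h\begin{pmatrix}k_i^-&-r_i\\-r_i&t_i\end{pmatrix}.
\]
On one square of the strip, the squared $H^2$ seminorm and the integral of the function are
\[
2\big((k_i^+)^2+(k_i^-)^2+4r_i^2+2t_i^2\big)\qquad\text{and}\qquad\frac{h^2}2(z_i+z_{i+1})-\frac{h^3}{12}(n_{i+1}-n_i).
\]
The second formula is the edge midpoint rule. Let $g$ have the value $g_i$ in the $i$th strip. The test function in (a) may be periodised in $x_2$. Variation of $t_i,r_i,z_i,n_i$ then shows that (a) follows from
\begin{gather*}
t_i=0,\qquad k_i^+-k_i^-=4r_i,\\
16(r_i-r_{i-1})=h^3(g_i+g_{i-1}),\qquad24(k_{i-1}^+-k_i^-)=h^3(g_i-g_{i-1}).
\end{gather*}
These equations are solved by
\[
z_i=\hat z\cos2i\vartheta,\qquad n_i=-\hat n\sin2i\vartheta,\qquad r_i=\hat r\sin(2i+1)\vartheta,\qquad g_i=\hat g\cos(2i+1)\vartheta,
\]
where $\hat r$ is arbitrary and
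\[
\hat g=\frac{16\hat r\tan\vartheta}{h^3},\qquad\hat n=\frac{2\hat r\cos\vartheta}{\sin^2\vartheta}+\frac{2\hat r}{3\cos\vartheta},\qquad\hat z=\frac{h(3\hat r+\hat n\cos\vartheta)}{2\sin\vartheta}.
\]
Choose $\hat r:=h\sqrt{\kappa/2}$. Then $\det D^2b=-4r_i^2/h^2$ proves (b).

Set $K:=\hat z/\ell$. Then $K\approx\ell^2/h$, $\hat n=K(1+O(\vartheta^2))$ and $\hat g=K\ell^{-3}(1+O(\vartheta^2))$. Since $k_i^\pm=\frac12(n_{i+1}-n_i)\pm2r_i$,
\[
\partial_{11}b=-\frac{2\hat n\sin\vartheta}h\cos(2i+1)\vartheta+O(1)=\partial_{11}p_0+O(1),\qquad\partial_{12}b=O(1),\qquad\partial_{22}b=0 .
\]
Finally $|g-\Delta^2p_0|\lesssim K\ell^{-3}\vartheta\lesssim\ell^{-2}$. This proves (c).
\end{proof}

\subsection{A discrete equilibrium of too small a cost}

\begin{proof}[\bf Proof of Theorem \ref{thm.bracket}]
Let $h$ be small, and let $\ell$ satisfy $2h/c_0\le\ell\le h^{1/2}$. Then $K\lesssim1$. Write $S_k:=\{x\in\overline\Omega:d(x)<k\ell\}$.

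\medskip\noindent
{\bf Step 1 (boundary conditions).}
Choose $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ in $\Omega\setminus S_1$ and $|D^k\chi|\lesssim\ell^{-k}$ for $k\le4$. Then $p:=\chi p_0$ satisfies $|D^kp|\lesssim K\ell^{1-k}$. Let $q\in\VM$ have the degrees of freedom of $p$ at the vertices and edge midpoints in $S_2$, and those of $b$ elsewhere. By Lemma \ref{lem.wave}(c), $q-Ip$ vanishes at all vertices and has edge degrees of freedom of size $O(h)$. Since $h|D^3p|\lesssim1$,
\begin{equation}\label{q}
|D^2(q-p)|\lesssim1,\qquad|q|\lesssim\ell,\qquad|D^2q|+|D^2b|\lesssim\ell^{-1},\qquad q=b\ \text{ in }\Omega\setminus S_3 .
\end{equation}
Put $g_0:=g+\Pi\Delta^2(p-p_0)$ and $F(z):=\ell^2\{(g_0,z)-a(q,z)\}$. Lemmas \ref{lem.scaled}(c) and \ref{lem.wave}(c) and \eqref{q} give $|F(z)|\lesssim\ell\|\cD z\|_{L^1}$ for $z\in\VM$.

By Lemma \ref{lem.wave}(a), $F(z)=0$ if $z$ vanishes on all triangles that meet $S_3$. Take a smooth $\zeta$ with $\zeta=1$ in $S_4$, $\zeta=0$ in $\Omega\setminus S_5$ and $|D^k\zeta|\lesssim\ell^{-k}$ for $k\le2$. Then $F(z)=F(I(\zeta Jz))$. The equivalence of norms on polynomials and \eqref{locstab} show $|F(z)|\lesssim\ell\|\cD z\|_{L^1(S_7)}$.

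Let $y_1\in\VM$ solve $a_\ell(y_1,\cdot)=F$. Lemma \ref{lem.loc} bounds $\|\cD y_1\|_{L^2(B)}$ by $C\ell^2\exp(-c_1d(x_0)/\ell)$. Summation over a covering of $\Omega$ gives
\begin{equation}\label{y1}
\tn{y_1}\lesssim\ell^{3/2},\qquad\|D^2y_1\|_{L^1}\lesssim\ell .
\end{equation}

\noindent
{\bf Step 2 (the curvature).}
Let $w=q+y$ with $y\in\VM$ and $\tn y\lesssim\ell^{3/2}$, so that $\|D^2y\|\lesssim\ell^{1/2}$. The claim is that $\Lambda(\phi):=(\det D^2w+\kappa,\phi)$ satisfies
\begin{equation}\label{Lambda}
|\Lambda(\phi)|\lesssim(\ell+\|D^2y\|_{L^1})\|D^2\phi\|+\|D^2\phi\|_{L^1(S_3)}\qquad\text{for all }\phi\in V .
\end{equation}
To prove it, split
\[
\det D^2w+\kappa=(\det D^2b+\kappa)+(\det D^2q-\det D^2b)+\det D^2y+[q-p,y]+[p,y].
\]
By Lemma \ref{lem.wave}(b), the first term has an $x_1$-primitive of size $O(\ell)$. It contributes $O(\ell\|\nabla\phi\|)$. The second term is $O(\ell^{-2})$ and vanishes outside $S_3$, and the clamped boundary conditions give $\|\phi\|_{L^1(S_3)}\lesssim\ell^2\|D^2\phi\|_{L^1(S_3)}$. The third and fourth terms contribute at most $C(\ell+\|D^2y\|_{L^1})\|\phi\|_{L^\infty}$. For the last term, Lemma \ref{lem.IJ}(a) shows
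\[
([p,y],\phi)=-c(\phi;p,Jy)+\big((1-\Pi)(\phi\cof D^2p),D^2(y-Jy)\big).
\]
Here $|c(\phi;p,Jy)|\lesssim\ell^{3/2}\|D^2\phi\|$. On each triangle, $Kh\approx\ell^2$ gives
\[
\|(1-\Pi)(\phi\cof D^2p)\|_{L^2(T)}\lesssim|T|^{1/2}\|\phi\|_{L^\infty}+\ell\|\nabla\phi\|_{L^2(T)} .
\]
By Lemma \ref{lem.IJ}(c), the remaining product is at most $C\|\phi\|_{L^\infty}\|D^2y\|_{L^1}+C\ell\|\nabla\phi\|$. Since $\|\phi\|_{L^\infty}+\|\nabla\phi\|\lesssim\|D^2\phi\|$, this proves \eqref{Lambda}.

Let $v\in\VM$ solve the second equation of \eqref{bracket}, and let $v_*\in\VM$ solve $a(v_*,\cdot)=(\kappa,\cdot)$. The function $\det D^2w+\kappa$ is piecewise constant, so Lemma \ref{lem.IJ}(a) gives
\begin{equation}\label{vv}
a(v-v_*,z)=-\Lambda(Jz)\qquad\text{for all }z\in\VM .
\end{equation}
In particular $\|D^2v\|\lesssim1$.

\medskip\noindent
{\bf Step 3 (correction to an equilibrium).}
For $y_2\in\VM$ with $\tn{y_2}\le\ell^{3/2}$, put $y:=y_1+y_2$ and take $w,v$ from Step 2. Define $\Gamma y_2\in\VM$ by $a_\ell(\Gamma y_2,z)=\ell^2(f+[w,v],z)$ for all $z\in\VM$. Since
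\[
|([q,v],z)|+|([y,v],z)|\lesssim\ell^{-1}\|z\|+\ell^{1/2}\|z\|_{L^\infty}\lesssim\tn z,
\]
it follows that $\tn{\Gamma y_2}\lesssim\ell^2$. For small $h$, Brouwer's theorem gives a fixed point, and this point satisfies $\|D^2y_2\|\lesssim\ell$. With \eqref{y1}, $\|D^2y\|_{L^1}\lesssim\ell$. The pair $(w,v)$ solves \eqref{bracket} with the piecewise constant load $u:=g_0-\ell^{-4}\Pi y$, and
\[
\|w\|\lesssim\ell,\qquad\|u\|\lesssim K\ell^{-3}+\ell^{-3/2}\lesssim(h\ell)^{-1}.
\]
Let $\phi\in Z$ with $\|\Delta^2\phi\|\le1$, and let $\phi_X\in\VM$ be its Morley approximation. The $H^3$ regularity and the trace inequality give $\|D^2\phi\|_{L^1(S_3)}\lesssim\ell$. Hence \eqref{vv}, \eqref{Lambda} and \eqref{linear} show
\[
|(v-v_*,\Delta^2\phi)|=|\Lambda(J\phi_X)|\lesssim\ell .
\]
Since $\|v_*-v_d\|\lesssim h$ by \eqref{linear}, it follows that $\|v-v_d\|\lesssim\ell$. Therefore
\[
\mbr\lesssim\ell^2+\alpha(h\ell)^{-2}.
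\]
For $\alpha^{1/4}\le h\le h_0$, the choice $\ell:=\max\{\alpha^{1/4}h^{-1/2},2h/c_0\}$ is permitted. It proves \eqref{brbound}.

\medskip\noindent
{\bf Step 4 (consequences).}
The discrete feasible set is nonempty and closed, and $\cJ_\alpha$ is coercive in finite dimensions, so $\bar u_h$ exists. In the stated range, \eqref{brbound} gives $\mbr=o(\alpha^{1/4})=o(m)$. Hence $\alpha\|\bar u_h\|^2=o(m)$, whereas $\alpha\|\bar u\|^2\approx m$ by Theorem \ref{thm.main}(b). This proves the first two limits.

Write $m(\alpha)$ for the exact optimal value. For every fixed $s\ge1$, Theorem \ref{thm.main}(a) gives
\[
\cJ_\alpha(\Psi(\bar u_h),\bar u_h)\ge\cJ_{s\alpha}(\Psi(\bar u_h),\bar u_h)-s\,\mbr\ge m(s\alpha)-s\,\mbr=(s^{1/4}+o(1))\,m(\alpha).
\]
Since $s$ is arbitrary, the third limit follows. The assertion on the cofactor scheme is Theorem \ref{thm.main}(a).
\end{proof}

\section*{Appendix}

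\begin{proof}[Proof of Lemma \ref{lem.loc}]
The argument is a weighted energy estimate with superapproximation, as in \cite{NS}. For $0<\beta\le1$ let
\[
\rho(x):=\exp\big(-\beta(1+|x-x_0|^2/\ell^2)^{1/2}\big),
\]
and let $\rho_T$ be its value at the centroid of $T$. Then $\rho\approx\rho_T$ on $\Omega(T)$. For $k=1,2$,
\[
|\rho^k-\rho_T^k|+\ell|\nabla\rho^k|+\ell^2|D^2\rho^k|\lesssim\beta\rho_T^k\qquad\text{on }T .
\]
Set $y_k:=I(\rho^kJy)\in\VM$. On $T$ one has $y_k-\rho_T^ky=I((\rho^k-\rho_T^k)Jy)$, so \eqref{locstab} gives
\[
\|\cD(y_k-\rho_T^ky)\|_{L^2(T)}\lesssim\beta\rho_T^k\|\cD y\|_{L^2(\Omega(T))}.
\]
Let $Y:=\|\rho\,\cD y\|$. The form $a_\ell$ is a sum of element contributions. Both $a_\ell(y_1,y_1)$ and $a_\ell(y,y_2)$ therefore differ by $O(\beta Y^2)$ from the sum of the contributions to $a_\ell(y,y)$ weighted by $\rho_T^2$. Lemma \ref{lem.scaled}(b) shows
\[
Y^2\lesssim a_\ell(y_1,y_1)+\beta^2Y^2\lesssim|a_\ell(y,y_2)|+\beta Y^2\lesssim\lambda\|\rho\|_{L^2(S)}Y+\beta Y^2 ,
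\]
with constants independent of $\beta$. Fix $\beta$ small enough to absorb the last term. Then
\[
Y\lesssim\lambda\|\rho\|_{L^2(S)}\lesssim\lambda\ell\exp\big(-\beta\dist(x_0,S)/(2\ell)\big).
\]
Since $\rho\approx1$ on $B(x_0,3\ell)$, this bounds the first norm in the lemma. For the other two, apply Lemma \ref{lem.scaled}(a) to $\rho Jy\in V$, which satisfies $\tn{\rho Jy}\lesssim Y$, and Lemma \ref{lem.IJ} to $y-Jy$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.compact}]
Cover $\Omega$ by Whitney balls $B$, whose radii $r$ are comparable to the distance from the boundary and whose doubles lie in $\Omega$ with bounded overlap. The interior estimate for $\Delta^2$, applied to $\phi$ minus a quadratic polynomial, and the fractional Poincar\'e inequality give
\[
r\|D^3\phi\|_{L^2(B)}\lesssim r^\gamma|D^2\phi|_{H^\gamma(2B)}+r^2\|\Delta^2\phi\|_{L^2(2B)} .
\]
Summation and \eqref{reg} show $\|d^{1-\gamma}D^3\phi\|\lesssim1$. Because $\gamma>1/2$, the Cauchy--Schwarz inequality yields $\|D^3\phi\|_{L^1(\{d<t\})}\lesssim t^{\gamma-1/2}$. Also $\|D^2\phi\|_{L^1(\{d<t\})}\lesssim t^{1/2}$. The functions $\phi$ are bounded in $H^4_{\rm loc}(\Omega)$, so Rellich's theorem completes the proof.
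\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.dual}]
{\bf Step 1 (weak duality).}
For compactly supported $g\in L^2(\R^2)$, let $Ng$ be its Newton potential. It is continuous and $\Delta Ng=g$. Extend $\kappa$ by zero. The field $\mu_0:=2(N\kappa)\Id$ satisfies \eqref{mu}. Let $\mathcal N\subset C(\overline\Omega;\Sym)$ be the space of solutions of \eqref{mu} with zero right-hand side. It contains $\Id$, so
\[
\mathcal P(\nu):=\inf\Big\{\int_\Omega\tr\mu\dx:\ \mu\in\nu+\mathcal N,\ \mu>0\text{ on }\overline\Omega\Big\}
\]
is a sublinear functional on $C(\overline\Omega;\Sym)$ with $0\le\mathcal P(\nu)\lesssim\|\nu\|_{L^\infty}$. The infimum in the lemma is $\mathcal P(\mu_0)$, and \eqref{mu} gives $\cW\le\mathcal P(\mu_0)<\infty$. A small multiple of any test function is admissible in \eqref{W}. Hence $\cW>0$ if $\kappa\ne0$.

\medskip\noindent
{\bf Step 2 (a dual solution).}
The Hahn--Banach theorem gives an $\Sym$-valued measure $\sigma$ on $\overline\Omega$ with $\langle\sigma,\cdot\rangle\le\mathcal P$ and $\langle\sigma,\mu_0\rangle=\mathcal P(\mu_0)$. It annihilates $\mathcal N$ and satisfies $\sigma\le\Id\dx$. The space $\mathcal N$ contains the symmetric gradients of all smooth vector fields on $\R^2$. The extension of $\sigma$ by zero is therefore divergence-free, and $\sigma=\cof D^2\phi$ for a distribution $\phi$ on $\R^2$. After subtraction of an affine function, $\phi$ has compact support. Since $D^2\phi\le\Id$, the function $|x|^2/2-\phi$ is convex, and $\phi$ is Lipschitz continuous.

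From $\Delta\phi=\tr\sigma$ it follows that $\langle\sigma,(Ng)\Id\rangle=\int_{\R^2}\phi g\dx$. If $g$ vanishes in $\Omega$, then $(Ng)\Id\in\mathcal N$. Thus $\phi=0$ outside $\Omega$. The choice $g=2\kappa$ gives $\mathcal P(\mu_0)=2(\kappa,\phi)$.

\medskip\noindent
{\bf Step 3 (approximation).}
Let $\phi$ be any Lipschitz function on $\R^2$ that vanishes outside $\Omega$ and satisfies $D^2\phi\le\Id$. Since $\Omega$ is Lipschitz, there is $\zeta\in C_c^\infty(\R^2;\R^2)$ that points strictly outwards along $\partial\Omega$. For small $t>0$, the diffeomorphism $\Phi_t(x):=x+t\zeta(x)$ satisfies $\Phi_t^{-1}(\overline\Omega)\subset\Omega$. Let $\tilde\phi$ be a mollification of $\phi$ with sufficiently small radius, at most $t$. Then $\tilde\phi\circ\Phi_t\in C_c^\infty(\Omega)$ and
\[
D^2(\tilde\phi\circ\Phi_t)=D\Phi_t^{\top}(D^2\tilde\phi\circ\Phi_t)D\Phi_t+t\sum_k(\partial_k\tilde\phi\circ\Phi_t)D^2\zeta_k\le(1+Ct)\Id .
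\]
The functions $(1+Ct)^{-1}\tilde\phi\circ\Phi_t$ are admissible in \eqref{W}. As $t\to0$ they converge to $\phi$ uniformly, and locally in $C^2$ wherever $\phi$ is smooth. With Step 2, this proves $\cW=\mathcal P(\mu_0)$.

\medskip\noindent
{\bf Step 4 (nonnegative defect).}
Taylor's formula from a nearest boundary point shows $\phi\le d^2/2$ for every $\phi$ admissible in \eqref{W}. On the other hand,
\[
\tfrac12|x|^2-\tfrac12d(x)^2=\sup_{y\notin\Omega}\big(x\cdot y-\tfrac12|y|^2\big)
\]
is convex, so Step 3 applies to $d^2/2$. For $\kappa\ge0$ this gives $\cW=(\kappa,d^2)$ and the asserted maximising sequence.
\end{proof}

\end{document}
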